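# Sparsity Thresholds for Nonparametric Bayesian Dynamic Multigraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction networks are usually sparse, and their structure drifts over time. The Dynamic Nonparametric Network Distribution (DNND) models both features by nesting two distance-dependent Chinese restaurant processes below a Pitman-Yor process with discount $\sigma$. It is known to be sparse when $\sigma>1/2$ and the total weight given to past edges stays bounded. However, boundedness excludes slowly decaying memory, and it fails even for a window decay when the arrival rate grows without bound. We remove this restriction. For arbitrary decay functions and arrival times, we give an almost sure sparsity criterion which, among criteria that ignore the clustering decay function, is optimal up to a logarithmic factor. For polynomial arrival times, we determine the almost sure growth exponent of the number of vertices for every pair of power-law or light-tailed decay functions. This gives the exact sparsity threshold. The threshold has four regimes, is not monotone in the length of the memory, and is not determined by the order of growth of the total weights.

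## 1 Introduction

A log of messages defines a multigraph that grows one edge at a time. In most large examples, the number of edges is far below the square of the number of vertices. A prior for such data should be able to reproduce this sparsity, and its user should know which parameter values do so.

Ghalebi, Mahyar, Grosu, Taylor and Williamson [1] introduced DNND as a prior with evolving community structure. One decay function, $f_1$, governs how edges join clusters. A second, $f_2$, governs how vertices are reused within a cluster. The main theorem of [1] states that DNND is sparse if $\sigma>1/2$ and the total $f_2$-weight of the past is bounded. Its proof concerns the expected number of vertices.

Under this boundedness condition, a positive fraction of all endpoints are fresh draws from the base measure, whatever the clusters look like. Without it, the number of fresh draws depends on the sizes and lifetimes of a growing number of dependent clusters. We analyze this dependence through the genealogy of the clusters.

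**Contributions:** (1) For arbitrary decay functions and arrival times, we find the almost sure asymptotics of the number of vertices, and replace the boundedness condition by a much weaker, nearly optimal one (Theorem 1); (2) as our main result, we compute the growth exponent, and hence the sparsity threshold, for all polynomial arrival rates and all pairs of decay exponents (Theorem 2); (3) we obtain necessary and sufficient conditions, including the critical case, for power-law decay at a constant arrival rate and for the three decay functions used in [1] at any polynomial rate (Corollary 1).

## 2 Background and related work

We first recall the definition of sparsity (Section 2.1) and earlier results on it (Section 2.2). We then describe DNND (Section 2.3) and the random forest behind it (Section 2.4).

### 2.1 Graph sparsity

Let $V_n$ be the number of distinct vertices among the first $n$ edges. As in [1, 2], a growing multigraph is *sparse* if $n/V_n^2\to0$. Edges are counted with multiplicity.

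### 2.2 Sparsity in exchangeable, hierarchical and dynamic models

**Edge-exchangeable multigraphs** [2, 3, 4] draw their edges i.i.d. from a random distribution. When endpoints come from a Pitman-Yor process, the threshold for sparsity is $\sigma=1/2$ [3]. This reflects the following fact [5, Section 3.3]. Let $K(m)$ count the distinct values among $m$ draws from $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$, with $\Theta$ diffuse. Then, almost surely,

$$K(m)/m^\sigma\to S\in(0,\infty)\quad(0<\sigma<1),\qquad K(m)/\log m\to\gamma\quad(\sigma=0).\tag{1}$$

**Hierarchical species sampling models** are analyzed by evaluating $K$ at a random number of tables [6, 7]; see [8] for moderate deviations. We borrow this reduction. In [6, 7] the groups are fixed and internally exchangeable, so the number of tables is classical. In DNND, finding that number is the main difficulty.

**Dynamic models** built from completely random measures also have sparsity guarantees [9, 10]. These rely on Poisson process constructions and do not cover DNND. We know of no earlier strengthening of the theorem of [1].

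### 2.3 The Dynamic Nonparametric Network Distribution

Fix arrival times $t_1\le t_2\le\cdots$, non-increasing functions $f_1,f_2:[0,\infty)\to[0,\infty)$, constants $\alpha,\gamma,\tau>0$, and $\sigma\in[0,1)$. Define the total weights

$$F_\ell(i)=\sum_{j<i}f_\ell(t_i-t_j),\qquad \ell=1,2.$$

Clusters follow the distance-dependent Chinese restaurant process of Blei and Frazier [11]. Independently for each $i$, edge $i$ either picks a *parent* $c_i=j<i$ or is a *root*, with respective probabilities

$$p(i,j)=\frac{f_1(t_i-t_j)}{\alpha+F_1(i)},\qquad q_i=\frac{\alpha}{\alpha+F_1(i)}.$$

The clusters are the trees of this forest. Write $z_i$ for the cluster of $i$, and put

$$W_i=\sum_{j<i:\,z_j=z_i}f_2(t_i-t_j),\qquad \Lambda_n=\sum_{i\le n}\frac{\tau}{\tau+W_i}.$$

Let $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$ be independent of the forest. The sender of edge $i$ is a fresh draw from $H$ with probability $\tau/(\tau+W_i)$. Otherwise it copies the sender of an earlier edge $j$ in its cluster, chosen proportionally to $f_2(t_i-t_j)$. Recipients are generated in the same way, independently given $H$ and the forest.

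### 2.4 Random forests with memory

The forest is related to the Hammond-Sheffield urn [12] and to recursive trees with limited memory [13]. Its closest relative is the long-range seed bank model of Blath, González Casanova, Kurt and Spanò [14]. They treat ancestral lines as renewal processes, in a population of fixed size without new roots. Two lines merge almost surely if the jump tail index exceeds $1/2$, and may fail to merge if it is below $1/2$.

Our second moment calculation follows the decomposition at a common ancestor used in [12, 14]. We also use the large-jump idea from renewal theory with infinite mean [15], and prove an analogue of Kolmogorov's survival estimate for critical branching processes. Since our forest is inhomogeneous in time, we prove these estimates directly.

## 3 Sparsity under arbitrary decay functions

We begin with what can be said without any regularity.

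**Theorem 1.** *For any arrival times and decay functions, the following hold almost surely.*

*(a) If $\sigma>0$, then $V_n/(2\Lambda_n)^\sigma\to S\in(0,\infty)$. The multigraph is sparse if and only if $\sigma>1/2$ and $n^{-1/(2\sigma)}\Lambda_n\to\infty$.*

*(b) If $\sigma>1/2$, the multigraph is sparse provided that*

$$n^{-1/(2\sigma)}\sum_{i\le n}\frac1{1+\min\{F_1(i),F_2(i)\}}\to\infty .$$

*(c) If $\sigma>1/2$ and $f_1\equiv1$, the multigraph is not sparse unless*

$$n^{-1/(2\sigma)}\sum_{i\le n}\frac{\log(2+F_2(i))}{1+F_2(i)}\to\infty .$$

The proof is in Appendix A.1. By (b), it suffices that *either* weight is $O(i^a)$, for some $a\ge0$ with $\sigma(1-a)>1/2$. The theorem of [1] is the case $a=0$ for $F_2$. By (c), a condition on $F_2$ that works for every $f_1$ can improve on (b) by at most a logarithmic factor.

## 4 Sparsity thresholds for structured multigraphs with long memory

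For a given $f_1$, the true threshold can be much lower than Theorem 1(b) suggests. We locate it in the following setting.

**Assumption 1.** The arrival times are $t_i=i^{1/\kappa}$ for some $\kappa>0$. Each $f_\ell$ has an index $\beta_\ell\in[0,\infty]$, in the following sense.

- If $\beta_\ell<\infty$, then $f_\ell(d)(1+d)^{\beta_\ell}$ is bounded away from $0$ and $\infty$.
- If $\beta_\ell=\infty$, then $f_\ell$ is positive on a neighborhood of $0$, and $f_\ell(d)\le Ce^{-cd}$ for some $c,C>0$.

**Remark.** About $t^\kappa$ edges arrive by time $t$. The window, exponential and logistic decays have index $\infty$. The weight $F_2$ is unbounded whenever $\kappa>\min(\beta_2,1)$, and in particular for every $\kappa>1$.

Put

$$\nu=\min(\beta_1,1),\qquad \delta=\min(\beta_1,2)-\nu,\qquad b=\min(\beta_2,1).$$

Define $\chi$ by the first line below that applies:

$$\chi=\begin{cases}
\kappa & \text{(I)}\quad \kappa\le\max(\nu,b),\\[2pt]
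\nu & \text{(II)}\quad b\le\delta,\\[2pt]
1+(b-\delta)\min\left\{1,\dfrac{\kappa-1}{\delta}\right\} & \text{(III)}\quad \delta<b\le2\delta,\\[8pt]
\min\left\{\kappa,\ b+\dfrac{(\nu-\delta)(\kappa-b)}{\kappa-2\delta}\right\} & \text{(IV)}\quad b>2\delta.
\end{cases}$$

**Theorem 2.** *Suppose Assumption 1 holds and $0<\sigma<1$. Then, almost surely,*

$$\Lambda_n=n^{\chi/\kappa+o(1)}\qquad\text{and}\qquad V_n=n^{\sigma\chi/\kappa+o(1)}.$$

*Hence the multigraph is almost surely sparse if $2\sigma\chi>\kappa$, and almost surely not sparse if $2\sigma\chi<\kappa$. If $0<\beta_1<1$, it is also almost surely not sparse when $2\sigma\chi=\kappa$.*

The proof is in Appendices A.2 to A.5. Informally, fresh draws are frequent in regime (I), and in regime (II) they are about as numerous as the clusters. In (III) they come mainly from long-lived clusters. In (IV) they come mainly from clusters spread so thinly in time that their edges barely reinforce each other.

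**Corollary 1.** *Suppose Assumption 1 holds. In each case below, the multigraph is almost surely sparse if the condition holds, and almost surely not sparse otherwise.*

*(a) For $\kappa=1$ and $\beta_1>0$, the condition is*

$$\sigma\,\big[1-(1-\beta_1)_+(1-\beta_2)_+\big]>1/2 .$$

*(b) For $\beta_1=\beta_2=\infty$, which covers window, exponential and logistic decay, the condition is $\sigma>1/2$ and $\sigma\ge\kappa/2$.*

The proof is in Appendix A.6.

**The two levels cooperate.** Take $\kappa=1$ and $\beta_1=\beta_2=2/5$. Both weights grow like $i^{3/5}$, so Theorem 1(b) applies for no $\sigma$. Yet the multigraph is sparse exactly when $\sigma>25/32$.

**The threshold is not monotone in the memory.** Take $\kappa=5/4$ and a window decay $f_2$. The threshold for $\sigma$ is $5/8$ when $\beta_1=0$. It is $1/2$ when $5/4\le\beta_1\le3/2$, and it is $5/8$ again when $\beta_1\ge2$. For every $\beta_1>1$ both weights have order $i^{1/5}$, so their orders do not determine the threshold.

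## 5 Discussion

Bounded memory is not needed for DNND to be sparse. Once the memory is unbounded, sparsity depends jointly on the discount, the arrival rate and both decay functions. In particular, with light-tailed decays and $\kappa\ge2$, no discount gives a sparse multigraph.

Two questions remain open. We have not decided the case $2\sigma\chi=\kappa$ for all parameters, since it can depend on logarithmic factors. Also, the proof of Theorem 2 uses the regular spacing of the arrival times, so Poisson arrivals would need a further argument. Theorem 1 applies to them conditionally on the times.

## Broader impacts

This work is theoretical and uses no data. It may help practitioners check whether a DNND prior matches the growth they expect in a network.

# Supplementary material

## A Proofs

Constants $c,C>0$ may depend on the model and may change from line to line. We write $\lesssim$ and $\asymp$ for bounds up to constants. We write $\lessapprox$ for bounds up to a factor $C(\log n)^C$, uniformly over indices at most $n$.

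### A.1 Proof of Theorem 1

We use the strong law for independent Bernoulli variables: if the sum of the means diverges, the partial sums are almost surely asymptotic to their means.

**(a)** Let $M_n\le2n$ count the fresh draws among the first $n$ edges, so that $V_n=K(M_n)$. Given the forest, $M_n$ is a sum of independent Bernoulli variables and has mean $2\Lambda_n$. Since $W_i\le if_2(0)$, we have $\Lambda_n\to\infty$. Hence $M_n\sim2\Lambda_n$, and the claims follow from (1).

**(b)** We have $W_i\le F_2(i)$, so $\Lambda_n\ge\sum_{i\le n}\tau/(\tau+F_2(i))$. Each root has $W_i=0$, so $\Lambda_n$ is also at least the number of roots, which is asymptotic to $\sum_{i\le n}q_i$. Averaging the two bounds shows that, almost surely for large $n$,

$$\Lambda_n\gtrsim\sum_{i\le n}\frac1{1+\min\{F_1(i),F_2(i)\}}.\tag{2}$$

Now apply (a).

**(c)** The clusters now form an ordinary Chinese restaurant process. The limiting frequency $X$ of the cluster of $i$ is $\mathrm{Beta}(1,\alpha)$. Given $X$, the indicators $I_j=1\{z_j=z_i\}$, $j<i$, are i.i.d. Bernoulli$(X)$ [5, Chapters 2 and 3].

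Suppose $F_2(i)>0$, and put $a_j=f_2(t_i-t_j)$. Summing over $j<i$ with $a_j>0$,

$$1\ge\sum_j\mathbb E\Big[\frac{a_jI_j}{a_j+\sum_{l\ne j}a_lI_l}\,\Big|\,X\Big]\ge XF_2(i)\,\mathbb E\Big[\frac1{f_2(0)+W_i}\,\Big|\,X\Big].$$

Since $\mathbb P(X\le x)\lesssim x$, it follows that

$$\mathbb E\frac{\tau}{\tau+W_i}\lesssim\mathbb E\min\Big\{1,\frac1{XF_2(i)}\Big\}\lesssim\frac{\log(2+F_2(i))}{1+F_2(i)}.$$

The final bound is trivial if $F_2(i)=0$. If the condition in (c) fails, Fatou's lemma gives $\liminf n^{-1/(2\sigma)}\Lambda_n<\infty$ almost surely, and (a) applies. ∎

### A.2 Preliminaries for Theorem 2

Put $T=t_n=n^{1/\kappa}$. By Theorem 1(a), it suffices to prove the following. The last assertion settles the critical case by Fatou's lemma.

**Theorem 2, restated.** *Under Assumption 1, $\Lambda_n=T^{\chi+o(1)}$ almost surely. If $0<\beta_1<1$, then also $\mathbb E\Lambda_n\lesssim T^\chi$.*

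In regime (I) we have $\kappa\le1$, so $t_i-t_j\ge(i-j)^{1/\kappa}$. One of the decay functions is $O(d^{-\kappa})$, so its total weight is $O(\log 2i)$. Then (2) gives $n/\log n\lesssim\Lambda_n\le n$ for large $n$, as required. **From now on we assume $\kappa>\max(\nu,b)$.**

The *line* of $i$ is the Markov chain $i,c_i,c_{c_i},\dots$, which ends at a root $o(i)$. A step from $k$ to $l$ has *jump* $t_k-t_l$. The line visits $j$ with probability

$$u(i,j)=\sum_{h\ge0}p^h(i,j).$$

Within $\{1,\dots,n\}$, let $Z_j$ be the number of descendants of $j$, including $j$. Let the *height* $h_j$ be the largest number of steps from such a descendant to $j$. Both depend only on the choices of indices greater than $j$.

Let $\rho_i=\kappa t_i^{\kappa-1}$ be the arrival rate. Then $t_i-t_l\asymp(i-l)/\rho_i$ for $i/2\le l\le i$. Splitting sums at $i/2$ and comparing with integrals gives

$$t_i^{\kappa-\nu}\lesssim\alpha+F_1(i)\lessapprox t_i^{\kappa-\nu},\qquad F_2(i)\lessapprox t_i^{\kappa-b}.\tag{3}$$

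The bound on $F_1$ needs a logarithm only when $\beta_1=1$.

Since $p(k,l)$ is non-decreasing in $l<k$, lines have the following *entrance property*. For a line started above $m$, the probability that its first index in $[1,m]$ equals $l$ is non-decreasing in $l\le m$.

Call $\sum_{i\in A}\tau/(\tau+W_i)$ the *cost* of a set $A$. It is at most $|A|$.

**Lemma 1.** *Suppose $A$ lies in one cluster, and its times lie in an interval of length $r\ge1$. Then its cost is $\lesssim r^b\log(1+|A|/r^b)$.*

*Proof.* If $\beta_2\le1$, the $k$th element $i$ of $A$ has $W_i\gtrsim(k-1)r^{-b}$, and we sum over $k$.

If $\beta_2>1$, choose $d_0>0$ with $f_2(d_0)>0$, and divide the interval into $O(r)$ intervals of length at most $d_0$. An interval containing $m$ elements contributes $O(\log(1+m))$. The claim follows by concavity. ∎

### A.3 Ancestral lines

In this subsection $\beta_1<2$, so $\beta_1=\nu+\delta$. For a small constant $\varepsilon>0$, put

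$$D_j=\begin{cases}\varepsilon t_j&\text{if }\kappa>\nu+\delta,\\ \varepsilon t_j^{(\kappa-1)/\delta}&\text{otherwise.}\end{cases}$$

The second case forces $\nu=1$ and $\delta>0$.

**Lemma 2.** *For $\varepsilon$ small enough, the following hold.*

*(a) If $\delta>0$ and $1\le D\le D_i$, then $\mathbb P(t_i-t_{o(i)}\le D)\asymp D^\delta/\rho_i$.*

*(b) If $\kappa>\nu+\delta$ and $s\ge1$, then $\mathbb P(t_{o(i)}>s)\lessapprox s^{\nu+\delta-\kappa}$. The reverse bound $\gtrapprox$ holds if $s$ is large and $i>4\lceil s^\kappa\rceil$.*

*Proof.* (a) From an index whose time is in $[t_i-D,t_i]$, the probability of being a root is $\asymp1/\rho_i\lesssim D^{-\delta}$. The jump $J$ satisfies $\mathbb P(J>D)\gtrsim D^{-\delta}$ and $\mathbb E\min(J,D)\lesssim D^{1-\delta}$.

The expected number of visits to this time window is therefore $O(D^\delta)$, which gives the upper bound. For each $0\le h\le cD^\delta$, Markov's inequality shows that the line makes $h$ steps inside the window with probability at least $1/2$. It then ends at once with probability $\gtrsim1/\rho_i$. Summing over $h$ gives the lower bound.

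(b) By (3), a step from $k\ge2$ lands in $[1,k/2]$ with probability $\gtrapprox t_k^{-\delta}$. So the expected number of visits to $(m/2,m]$ is $\lessapprox t_m^\delta$, and the probability of ending there is $\lessapprox t_m^{\nu+\delta-\kappa}$. Summing over dyadic blocks gives the upper bound.

For the lower bound, take $m=\lceil s^\kappa\rceil$. By the entrance property, with probability at least $1/2$ the line either ends above $4m$ or enters $[1,4m]$ at some $l>2m$. From such an $l$, it ends at a time greater than $s$ with probability $\gtrapprox s^{\nu+\delta-\kappa}$. For $\delta=0$ this follows from the bound on $q_l$ in (3). For $\delta>0$ it follows from (a), with $D$ a small multiple of $s$. ∎

**Lemma 3.** *For $\varepsilon$ small enough, let $j<i\le n$ and $d=t_i-t_j$. If $d\le D_j$, or if $\kappa>\nu+\delta$, then*

$$u(i,j)\lessapprox t_j^{\nu-\kappa}\min(d,t_j)^{\delta-\nu}.\tag{4}$$

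*If $\kappa>\nu+\delta$, then also*

$$\mathbb EZ_j=\sum_{i=j}^nu(i,j)\lessapprox n\,t_j^{\delta-\kappa}.\tag{5}$$

*When $\beta_1<1$, both bounds hold without logarithms.*

*Proof.* Since $u\le1$, we may assume that $j$ is large.

*Step 1: $d\le D_j$ and $\beta_1<1$.* For $j\le l<k\le i$, (3) gives $p(k,l)\le C_0j^{\nu-1}(k-l)^{-\nu}$. We also have

$$u(i,j)=p(i,j)+\sum_{j<k<i}p(i,k)u(k,j),\qquad \sum_{j<k<i}(i-k)^{-\nu}(k-j)^{-\nu}\lesssim(i-j)^{1-2\nu}.$$

Since $(i-j)/j=O(\varepsilon)$ and $\nu<1$, induction on $i$ gives $u(i,j)\le2C_0j^{\nu-1}(i-j)^{-\nu}$. This is (4).

*Step 2: $d\le D_j$ and $1\le\beta_1<2$.* Here $\nu=1<\kappa$. Put $r=\max(1,d)$ and $I=\{l:t_j\le t_l\le t_j+r\}$. Each step leaves $I$ with probability $\gtrapprox r^{-\delta}$, so

$$\sum_{k\in I}u(i,k)\lessapprox r^\delta.\tag{6}$$

We need the same bound for the sum over the first argument. Let $\Phi(r)=\int_0^rf_1$. For $k\in I$, monotonicity of $f_1$ gives

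$$F_1(k)\ge\int_0^{2r}f_1(y)\,\kappa(t_k-y)^{\kappa-1}dy-f_1(0).$$

Now use $\kappa(t_k-y)^{\kappa-1}\ge\rho_k(1-\kappa y/t_k)$ and $\int_0^{2r}yf_1(y)\,dy\lesssim r^{1-\delta}$. For small $\varepsilon$ and large $j$, we obtain

$$\frac{F_1(k)}{\rho_k}\ge\Phi(r)+r^{-\delta}\Big(2c-\frac{Cr}{t_k}-\frac{Cr^\delta}{\rho_k}\Big)\ge\Phi(r)+cr^{-\delta}.$$

Since $1/\rho_k\le t_k-t_{k-1}$, every $l\in I$ satisfies

$$\sum_{k\in I,\,k>l}p(k,l)\le\frac{\sum_{k\in I,\,k>l}f_1(t_k-t_l)(t_k-t_{k-1})}{\Phi(r)+cr^{-\delta}}\le\frac{\Phi(r)}{\Phi(r)+cr^{-\delta}}.$$

Summing a geometric series, and using $\Phi(r)\lessapprox1$, yields

$$\sum_{l\in I}u(l,j)\lessapprox r^\delta.\tag{7}$$

If $d\le\log^2n$, then (6) gives $u(i,j)=\sum_ku(i,k)p(k,j)\lessapprox1/\rho_j$, which implies (4).

Otherwise put $B=d/\log^2n$. By (6) and (7), the paths from $i$ to $j$ that contain a jump larger than $B$ have total probability at most

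$$\sum_{k,l\in I:\ t_k-t_l>B}u(i,k)p(k,l)u(l,j)\lessapprox d^{2\delta}\rho_j^{-1}B^{-1-\delta}\lessapprox\rho_j^{-1}d^{\delta-1}.$$

For the remaining paths, note that the jump from any $k\in I$ satisfies $\mathbb E[J;J\le B]\le C_1B\,\mathbb P(J>B)$. So the expected distance covered in $I$ before the first jump larger than $B$ is at most $C_1B$. From any starting point, the probability of covering distance $2C_1B$ in this way is at most $1/2$.

A path to $j$ without large jumps must do this $\lfloor d/((2C_1+1)B)\rfloor$ times in succession. By the strong Markov property, this has probability $O(e^{-c\log^2n})$, which is negligible in (4).

*Step 3: $d>D_j$ and $\kappa>\nu+\delta$.* Let $m$ be the last index with $t_m\le(1+\varepsilon)t_j$, so that $m-j\asymp j$. Steps 1 and 2 give

$$u(l,j)\lessapprox t_j^{\delta-\kappa}\big((l-j)/j\big)^{\delta-\nu}\qquad(j<l\le m).$$

In particular, $\sum_{l=j}^mu(l,j)\lessapprox t_j^\delta$.

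Condition on the index $l$ at which the line of $i$ enters $[1,m]$. If $l>(j+m)/2$, then $u(l,j)\lessapprox t_j^{\delta-\kappa}$. By the entrance property, each $l\le(j+m)/2$ has probability at most $1/(m-l+1)\lesssim1/j$. These indices therefore contribute $\lessapprox t_j^\delta/j=t_j^{\delta-\kappa}$.

This proves (4), and summing over $i$ gives (5). No logarithm appears in Steps 1 and 3 when $\beta_1<1$. ∎

### A.4 The lower bound

By (2) and (3), almost surely $\Lambda_n\gtrapprox T^{\max(\nu,b)}$ for large $n$. This settles regime (II) and the case $\beta_1=0$. So assume $0<\beta_1<2$ and $b>\delta$.

We will call certain indices $i\in(n/2,n]$ *good*, according to the position of their roots. Let $N$ be their number, and let $Q$ be the sum of $W_i$ over good $i$. By Cauchy-Schwarz,

$$\Lambda_n\ge\frac{\tau N^2}{\tau N+Q}.\tag{8}$$

For two specified disjoint lines, the joint probability is the product of their probabilities. Hence pairs of indices in different trees contribute at most $(\mathbb EN)^2$ to $\mathbb EN^2$. Likewise, for any set $R$,

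$$\mathbb P\big(\text{the lines of }i,i'\text{ first meet at }j,\ o(j)\in R\big)\le u(i,j)\,u(i',j)\,\mathbb P(o(j)\in R).\tag{9}$$

We also need one estimate for $\delta>0$. Let $j>n/8$ and $1\le D\le T$, and suppose (4) holds for $d\le D$. Then

$$\sum_{\substack{j\le i'<i\le n\\ t_i\le t_j+D}}u(i,j)\,u(i',j)\,f_2(t_i-t_{i'})\lessapprox1+D^{2\delta-b}.\tag{10}$$

To see this, fix $i'$ and put $x=t_{i'}-t_j$. Since $\delta<b\le1$, the sum of $u(i,j)f_2(t_i-t_{i'})$ over $i$ is

$$\lessapprox\int_0^D(x+y)^{\delta-1}(1+y)^{-b}\,dy\lessapprox(1+x)^{\delta-b}.$$

The sum over $i'$ is then $\lessapprox1+\int_0^Dx^{\delta-1}(1+x)^{\delta-b}dx$, which gives (10).

**Recent roots.** Consider regime (III), or regime (IV) with $\kappa\le\nu+\delta$. In both cases $\nu=1$ and $0<\delta<1$. Put

$$D=cT^{\min\{1,(\kappa-1)/\delta\}},\qquad \pi=D^\delta T^{1-\kappa}.$$

Call $i$ good if $t_i-t_{o(i)}\le D$. For small $c$, every index $j$ on a good line has $j>n/4$ and $D\le D_j$. It also has $t_i-t_j\le D$ and $t_j-t_{o(j)}\le D$. Lemma 2(a), together with (7), (9) and (10), gives

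$$\mathbb EN\gtrsim n\pi=TD^\delta,\qquad \operatorname{Var}N\lessapprox n\pi D^{2\delta},\qquad \mathbb EQ\lessapprox n\pi(1+D^{2\delta-b}).$$

Thus $\operatorname{Var}N/(\mathbb EN)^2\lessapprox T^{\delta-1}$, which is summable along $n=2^k$. By Chebyshev's and Markov's inequalities and the Borel-Cantelli lemma, almost surely $N\ge\mathbb EN/2$ and $Q\le(\log n)^2\,\mathbb EQ$ for all large $n=2^k$. Then (8) gives

$$\Lambda_n\gtrapprox TD^{\min(\delta,\,b-\delta)}\asymp T^\chi.$$

Monotonicity of $\Lambda_n$ extends this to all large $n$.

**Old roots.** It remains to treat regime (IV) with $\kappa>\nu+\delta$. Put

$$s=T^{(\kappa-b)/(\kappa-2\delta)},\qquad \pi=s^{\nu+\delta-\kappa}.\tag{11}$$

The exponent defining $s$ lies in $(0,1)$, and

$$ns^{2\delta-\kappa}=T^b,\qquad n\pi=T^bs^{\nu-\delta}=T^\chi.\tag{12}$$

Call $i$ good if $t_{o(i)}>s$. Lemma 2(b), together with (5) and (9), gives $\mathbb EN\gtrapprox n\pi$ and

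$$\operatorname{Var}N\lessapprox\pi n^2\sum_{j:\,t_j>s}t_j^{2\delta-2\kappa}\lesssim\pi n^2s^{2\delta-\kappa}.$$

So $\operatorname{Var}N/(\mathbb EN)^2\lessapprox s^{\delta-\nu}$. This is a negative power of $n$, because $\delta<\nu$.

Next, (9) gives $\mathbb EQ\lessapprox\pi\sum_{j:\,t_j>s}E_j$, where

$$E_j=\sum_{n/2<i\le n}\ \sum_{j\le i'<i}u(i,j)\,u(i',j)\,f_2(t_i-t_{i'}).$$

For $j>n/8$ we have $E_j\lessapprox1$. This follows from (5) if $\delta=0$, and from (10) with $D=T$ if $\delta>0$.

For $j\le n/8$, (4) gives $u(l,j)\lessapprox t_j^{\delta-\kappa}$ for all $l>n/4$. We bound the terms with $i'>n/4$ using $F_2(i)\lessapprox nT^{-b}$. We bound the terms with $i'\le n/4$ using $f_2(t_i-t_{i'})\lesssim T^{-b}$ and (5). Both bounds give $E_j\lessapprox n^2T^{-b}t_j^{2\delta-2\kappa}$.

Summing over $j$ and using (12), we get $\mathbb EQ\lessapprox n\pi$. The same Borel-Cantelli argument and (8) now give $\Lambda_n\gtrapprox n\pi=T^\chi$, almost surely for large $n$. This proves the lower bound.

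### A.5 The upper bound

It suffices to show $\mathbb E\Lambda_n\le T^{\chi+o(1)}$. The almost sure bound then follows from Markov's inequality along $n=2^k$ and monotonicity.

**The case $\beta_1\le1$.** Here $\delta=0$. Define $s$ by (11), which gives $s=T$ if $b=0$; the identities (12) still hold. By (3) and Lemma 1, the clusters rooted by time $s$ have expected total cost $\lessapprox s^\nu T^b$. By Lemma 2(b), the expected number of remaining edges is $\lessapprox ns^{\nu-\kappa}$. Both bounds equal $T^\chi$.

If $0<\beta_1<1$, we can remove the logarithms. Put $m=nT^{-b}$. Lemma 1, Jensen's inequality and (5) give

$$\mathbb E\Lambda_n\lesssim T^b\sum_{j\le n}q_j\log\Big(1+\frac{\mathbb EZ_j}{T^b}\Big)\lesssim T^b\sum_{j\ge1}j^{\nu/\kappa-1}\log\Big(1+\frac{Cm}j\Big)\lesssim T^bm^{\nu/\kappa}=T^\chi.$$

The last inequality uses $0<\nu/\kappa<1$.

**The case $\beta_1>1$.** Here $\kappa>1$. If $\beta_1\ge2$, then for the rest of this subsection we let $\delta$ be an arbitrary number in $(0,1)$. In all cases, then, $0<\delta<1$ and

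$$q_i\asymp g_i:=t_i^{1-\kappa},\qquad p(i,l)\lesssim g_i(1+t_i-t_l)^{-1-\delta}.$$

Consequently, for $R\ge1$, the jump from any index satisfies

$$\mathbb P(J>R)\lesssim R^{-\delta},\qquad\mathbb E\min(J,R)\lesssim R^{1-\delta}.\tag{13}$$

Also $p(i,l)\lesssim t_i^{-\delta}/i$ for $l\le i/2$. Put $\eta=\min(\delta,\kappa-1)$.

We first show that few indices have large height. We then cut the forest into pieces whose durations are controlled by their heights.

**Lemma 4.** *For $1\le m\le n$ and $k\ge1$,*

$$\sum_{j\le m}\mathbb P(h_j\ge k)\lessapprox m\,(k^{-1}+t_m^{-\eta}).$$

*Proof.* We may take $k$ to be an integer. Let $A_k=\{j\le n:h_j\ge k\}$. Then $A_{k+1}$ is the set of parents of members of $A_k$. Define

$$w_j=\frac m{m+j},\qquad\Omega=\sum_{j\le n}w_j,\qquad x_k=\frac1\Omega\,\mathbb E\sum_{j\in A_k}w_j.$$

We have $m/2\le\Omega\lessapprox m$, and $x_k\in[0,1]$ is non-increasing. Reveal the choices of $n,n-1,\dots$ in turn. Whether $i\in A_k$ is known before the choice of $i$ is revealed.

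*Weight gained by moving to parents.* We have $w_l/w_i-1=(i-l)/(m+l)$. Split the sum at $l=i/2$, and use (13) with $R=t_i$. This gives

$$\sum_{l<i}p(i,l)\frac{i-l}{m+l}\lesssim t_i^{-\delta}\log(1+i/m)\lesssim t_m^{-\delta}.$$

Hence $\sum_lp(i,l)w_l\le(1+Ct_m^{-\delta})w_i$.

*Weight lost when parents coincide.* Choose $d_0>0$ with $f_1(2d_0)>0$. Let $I_a$ be the set of indices at most $n$ with times in $((a-1)d_0,ad_0]$. Consider nonempty $I_a$ with $a$ above a fixed large constant. Then $|I_a|\lesssim|I_{a-1}|\asymp a^{\kappa-1}$, and $p(i,l)\gtrsim a^{1-\kappa}$ for $i\in I_a$ and $l\in I_{a-1}$.

Let $Y_a=|A_k\cap I_a|$. Among the choices of parents in $I_{a-1}$ made by members of $A_k\cap I_a$, let $U_a$ count the distinct parents and $G_a$ the repeated choices. Then $\mathbb E(U_a+G_a)\gtrsim\mathbb EY_a$.

When $v$ distinct parents have been seen, the next member repeats one of them with probability $\gtrsim va^{1-\kappa}$. Therefore

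$$\mathbb EG_a\gtrsim a^{1-\kappa}\,\mathbb E\binom{U_a}2.$$

If $\mathbb EU_a\ge\mathbb EG_a$, apply Jensen's inequality to this bound. Otherwise use $\mathbb EG_a\gtrsim\mathbb EY_a$ and $Y_a\lesssim a^{\kappa-1}$. In both cases,

$$\mathbb EG_a\ge a^{1-\kappa}\big(c(\mathbb EY_a)^2-C\big).$$

Each repeated choice loses weight at least $\omega_a=\min_{I_{a-1}}w$, and $\omega_a\ge\max_{I_a}w$. These weights satisfy

$$\sum_a\omega_aa^{\kappa-1}\lesssim\Omega,\qquad\sum_a\omega_a\mathbb EY_a\ge\Omega x_k-C.$$

Since $\omega_a\lesssim\min\{1,(t_m/a)^\kappa\}$, they also satisfy

$$1+\sum_a\omega_aa^{1-\kappa}\lessapprox1+t_m^{2-\kappa}\lesssim mt_m^{-2\eta}.$$

The last step uses $2\eta\le\kappa$ and $\eta\le\kappa-1$. By Cauchy-Schwarz, the expected weight lost is at least $c\Omega x_k^2$, minus an error $\lessapprox mt_m^{-2\eta}$.

*The recursion.* Combine the gain and the loss, and absorb $Ct_m^{-\delta}x_k$ by the arithmetic-geometric mean inequality. This gives

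$$x_{k+1}\le x_k-c_0x_k^2+e^2,$$

where $c_0>0$ is a constant and $e\lessapprox t_m^{-\eta}$ does not depend on $k$.

If $c_0x_k^2\ge2e^2$, then $x_{l+1}\le x_l-c_0x_l^2/2$ for all $l\le k$, so $x_k\lesssim1/k$. Thus $x_k\lesssim1/k+e$ in every case. Since $w_j\ge1/2$ for $j\le m$, the lemma follows. ∎

Define a height cutoff by $\bar h_l=t_l^\delta$ if $\kappa\ge1+\delta$, and $\bar h_l=\infty$ otherwise. Summing Lemma 4 over dyadic blocks gives, for $1\le s\le T$,

$$\sum_{l\le n}g_l\,\mathbb P(h_l\ge k)\lessapprox\frac Tk+T^{1-\eta},\qquad\sum_{l:\,t_l\le s}g_l\,\mathbb P(h_l\ge\bar h_l)\lessapprox s^{1-\delta}.\tag{14}$$

Put $L=(C_2\log n)^{1/\delta}$ for a large constant $C_2$. We define *seeds* recursively, in increasing order of index. Every root is a seed. For a non-root $j$, let $l$ be its nearest proper ancestor that is a seed, and suppose $l$ is $h$ steps away. Then $j$ is a seed if and only if

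$$h\le\bar h_l\qquad\text{and}\qquad t_j-t_{c_j}>Lh^{1/\delta}.$$

Whether $l$ is a seed depends only on the choices of indices at most $l$. In particular, it is independent of $h_l$.

**Lemma 5.** *For all $i$ and all $h\ge0$,*

$$\sum_{l:\ \bar h_l\ge h}p^h(i,l)\,g_l\lesssim g_i.\tag{15}$$

*If $C_2$ is large enough, each $j\le n$ is a seed with probability $O(g_j)$.*

*Proof.* For $i/2<l<i$ we have $g_l/g_i-1\lesssim(t_i-t_l)/t_i$. Also $\sum_{l\le i/2}p(i,l)g_l\lesssim t_i^{-\delta}g_i$. With (13), these give

$$\sum_lp(i,l)g_l\le(1-q_i+Ct_i^{-\delta})g_i,\qquad\sum_{l:\ t_i-t_l>R}p(i,l)g_l\lesssim R^{-\delta}g_i.\tag{16}$$

If $\kappa\ge1+\delta$, every index $k$ on a path counted in (15) has $t_k^\delta\ge h$. The factors in (16) then multiply to at most $(1+C/h)^h$. If $\kappa<1+\delta$, the factor exceeds $1$ for only finitely many indices, and a line visits each of them at most once. This proves (15).

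Let $y$ be the maximum of $\mathbb P(j\text{ is a seed})/g_j$ over $j\le n$. Decompose according to the previous seed on the line, and apply (15) and (16):

$$\begin{aligned}\mathbb P(j\text{ is a seed})&\le q_j+y\sum_{h=1}^n\ \sum_{k:\ t_j-t_k>Lh^{1/\delta}}p(j,k)\sum_{l:\ \bar h_l\ge h}p^{h-1}(k,l)g_l\\&\le Cg_j\,(1+yL^{-\delta}\log n).\end{aligned}$$

For large $C_2$ this gives $y\le C+y/2$. ∎

Assign each index to the first seed on its line, possibly itself. The indices assigned to a seed $l$ form the *piece* of $l$. Outside an event of probability $O(1/n)$, the following two properties hold.

1. All heights are $\lessapprox T^{\kappa-1}$. This holds because each index is a root with probability $\gtrsim T^{1-\kappa}$.
2. For all $h\le n$, any $h$ consecutive jumps that are each at most $R=Lh^{1/\delta}$ have sum at most $3R\log n$. Indeed, by (13), the first $h$ jumps from any index satisfy $\mathbb E\exp\big(\sum\min(J,R)/R\big)\le(1+CR^{-\delta})^h\lesssim1$. Markov's inequality and a union bound over the index and $h$ give the claim.

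Since $\Lambda_n\le n$, the exceptional event contributes $O(1)$ to $\mathbb E\Lambda_n$. Assume that both properties hold.

If a seed $l$ has $h_l<\bar h_l$, then $h_l\le h^*$ for a deterministic $h^*\lessapprox T^\eta$. By the seed rule and property 2, its piece spans a time $\lessapprox(1+h_l)^{1/\delta}$. By Lemma 1, the piece costs $\lessapprox(1+h_l)^{b/\delta}$. Every other piece costs $\lessapprox T^b$.

Let $k$ run over the powers of two in $[1,h^*]$. Lemma 5, independence and (14) give

$$\mathbb E\Lambda_n\lessapprox\sum_{l\le n}g_l\Big(1+\sum_kk^{b/\delta}\,\mathbb P(h_l\ge k)+T^b\,\mathbb P(h_l\ge\bar h_l)\Big)\lessapprox T^{1+\eta(b/\delta-1)_+}.\tag{17}$$

The last term in the bracket vanishes unless $\eta=\delta$, in which case it contributes $\lessapprox T^{1+b-\delta}$.

For $1<\beta_1<2$, (17) is the required bound in regimes (II) and (III). For $\beta_1\ge2$ we are in regime (II), and letting $\delta\uparrow1$ gives $\mathbb E\Lambda_n\le T^{1+o(1)}$.

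In regime (IV) with $\kappa\le1+\delta$, we have $\chi=\kappa$, and $\Lambda_n\le n$ suffices. In regime (IV) with $\kappa>1+\delta$, take $s$ and $\pi$ from (11). Each cluster, with root $l$, belongs to at least one of three classes.

- Clusters with $t_l>s$ contain $\lessapprox n\pi$ edges in expectation, by Lemma 2(b).
- Clusters with $t_l\le s$ and $h_l\ge\bar h_l$ have expected total cost $\lessapprox T^bs^{1-\delta}$, by Lemma 1 and (14).
- Clusters with $h_l<\bar h_l$ contain $\lesssim\sum_{i\le n}\sum_{0\le h\le T^\delta}g_i\lesssim T^{1+\delta}$ edges in expectation, by (15). Since $s\le T$, we have $T^{1+\delta}\le n\pi$.

By (12), each class contributes $\lessapprox T^\chi$. This completes the proof of Theorem 2. ∎

### A.6 Proof of Corollary 1

In regime (I), Theorems 1 and 2 show that the condition for sparsity is $\sigma>1/2$. This covers (a) when $\max(\beta_1,\beta_2)\ge1$, and (b) when $\kappa\le1$.

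In the rest of (a) we have $0<\beta_1<1$ and $\chi=\beta_2+\beta_1(1-\beta_2)$. Theorem 2 applies, including its critical case.

In the rest of (b) we have $\kappa>1$ and $\chi=1$, so only $\sigma=\kappa/2$ is undecided. By Theorem 1(a), it suffices to show that almost surely $\Lambda_n\gtrsim T\log T$ for large $n$. Let $N_a$ be the number of clusters with an edge in the time interval $(a-1,a]$.

*First, $\Lambda_n\gtrsim\sum_{a\le T}N_a$.* Choose $\theta>0$ with $f_2(d)\lesssim e^{-\theta d}$. For one cluster, let $Y(x)$ be the sum of $e^{-\theta(x-t_j)}$ over its edges $j\le n$ with $t_j\le x$.

The function $\log(1+Y)$ starts at zero and is non-negative. At an edge $i$ of the cluster it increases by at most $1/(1+Y(t_i-))\lesssim\tau/(\tau+W_i)$. Between edges it decreases at rate $\theta Y/(1+Y)$. So the cost of the cluster is $\gtrsim\int_0^\infty Y/(1+Y)\,dx$. An edge in $(a-1,a]$ forces $Y\ge e^{-2\theta}$ on $[a,a+1]$. Summing over clusters proves the claim.

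*Second, $N_a\gtrsim\log a$ for most $a$.* We adapt the classical backward derivation of the Ewens sampling formula. Start with the $m\asymp a^{\kappa-1}$ indices in $(a-1,a]$ as the active set. Repeatedly reveal the choice of the largest active index. Remove it if it is a root or if its parent is active. Otherwise replace it by its parent.

Suppose $r+1$ indices are active. Given the past, and given that a removal occurs at this step, it is due to a root with probability at least $\alpha/(\alpha+rf_1(0))$. So $N_a$ stochastically dominates a sum of independent Bernoulli variables with these means, for $0\le r<m$. A Chernoff bound gives $\mathbb P(N_a<c\log a)\lesssim a^{-c}$.

By Markov's inequality, the probability that $N_a<c\log a$ for at least half of the integers $a\in(2^{k-1},2^k]$ is $O(2^{-ck})$. The Borel-Cantelli lemma now gives $\sum_{a\le T}N_a\gtrsim T\log T$ for large $T$, almost surely. ∎
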